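\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\sq}{\mathsf{sq}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\Var}{Var}
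\DeclareMathOperator{\arsinh}{arsinh}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Sharp Statistical-Query Lower Bounds via Spherical Witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the tradeoff between the number and the tolerance of the statistical queries needed to agnostically learn a ReLU under Gaussian marginals. Let $n$ be the dimension, $\eps$ the accuracy, and $d$ the least degree of a polynomial that $\eps$-approximates the ReLU in $L^1$, so that $d\sim \pi^2/(16\sqrt{2\pi}\,\eps)$. For every $0<c<1$, a learner making $2^{n^c}$ queries needs tolerance $n^{-(1-c)d/2+o(1)}$. For all small $\eps$ outside a discrete set, this tolerance also suffices. The exponent was previously known up to a constant factor, and ours is twice what the hidden-direction method gives. We also show that the SQ complexity is $\binom{n+\lceil 1/\eps\rceil}{n}^{\Theta(1)}$, with no relation assumed between $n$ and $\eps$. In particular it is $2^{\Theta(n)}$ at $\eps=1/n$. We obtain sharp exponents for halfspaces and sigmoids as well, and for ReLU regression in square loss, where the exponent is $\Theta(\eps^{-1/2})$. The hard labels are orthogonal to all low-degree spherical harmonics, and the lower bounds hold for general queries and improper learners.
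\end{abstract}

\section{Introduction}
Fitting one neuron to arbitrarily labeled Gaussian data is among the simplest problems in the theory of neural networks, and it is already hard for statistical-query (SQ) algorithms. In this paper we ask exactly how hard it is.

We use the formulation of Goel, Gollakota and Klivans \cite{GGK20}. For an activation $\phi$, let $\cH_\phi=\{x\mapsto\pm\phi(w\cdot x) : \|w\|_2\le 1\}$, and let $R$ be the largest $L^2$ norm of a member of $\cH_\phi$. Let $\cD$ be a distribution on $\R^n\times[-1,1]$ with marginal $\cN(0,I_n)$. To learn $\cH_\phi$ with error $\eps$ is to output a function $f$ of norm at most $R$ with
\[ \Ex_{(x,y)\sim\cD}[f(x)y]\ \ge\ \sup_{h\in\cH_\phi}\Ex_{(x,y)\sim\cD}[h(x)y]-\eps . \]

The main theorem of \cite{GGK20} says that a learner for ReLUs with tolerance $n^{-\Theta(\eps^{-1/12})}$ needs $2^{n^c}\eps$ queries, for some $c<1/2$. Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ21} improved this by relating the problem to the quantities
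\[ e_k(\phi)=\min_{\deg p\le k}\ \Ex_{z\sim\cN(0,1)}|\phi(z)-p(z)|,\qquad d_\phi(\eps)=\min\{k: e_k(\phi)\le\eps\}. \]
Their construction forces either tolerance $n^{-\Omega(d_\phi(\eps))}$ or $2^{n^{\Omega(1)}}$ queries, provided $\eps\ge n^{-c_0}$ for a small constant $c_0$. For ReLUs, $d_\phi(\eps)=\Theta(1/\eps)$. This leaves open the actual exponent, its dependence on the number of queries, and the behavior at smaller $\eps$. We settle these three questions.

Call $\eps$ \emph{generic} for $\phi$ if it is not one of the numbers $e_k(\phi)$, and put
\[ \kappa=\frac{\pi^2}{16\sqrt{2\pi}}\approx 0.246 . \]

\begin{theorem}\label{thm:main}
Fix a sufficiently small $\eps>0$, and let $d=d_{\relu}(\eps)$, which is $(\kappa+o(1))/\eps$ as $\eps\to0$. The following hold for all large $n$.
\begin{enumerate}[(a)]
\item If an SQ algorithm learns $\cH_{\relu}$ with error $\eps$ using $q$ queries of tolerance $\tau$, then
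\begin{equation}\label{eq:main}
\tau\le\left(\frac{8(d+\ln(8q))}{n}\right)^{d/2}\qquad\text{and}\qquad \frac{q}{\tau^2}\ge\frac13\binom{n+d-2}{d}.
\end{equation}
In particular, for fixed $0<c<1$, a learner with $2^{n^c}$ queries needs $\tau=O_\eps(n^{-(1-c)d/2})$.
\item If $\eps$ is generic, then for fixed $0<c<1$ there is a learner that uses $2^{n^c}$ queries of tolerance $\Omega_\eps(n^{-(1-c)d/2}/\ln^{d/2}n)$.
\end{enumerate}
\end{theorem}

The theorem of \cite{GGK20} has the form ``tolerance $n^{-(1/\eps)^b}$ forces $2^{n^c}\eps$ queries,'' for some $b,c<1/2$. Part (a) allows every $b<1$ and every $c<1$ once $\eps$ is small. The strongest general bound we know for the hidden-direction instances used in \cite{DKPZ21} is that of \cite{DKRS23}. It gives tolerance about $n^{-d/4}$, and its authors show that the constant $1/4$ is optimal for general instances of that kind. Part (a) gives $n^{-d/2}$ as $c\to0$, and part (b) shows that no other construction does better.

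Our second theorem lets $\eps$ be arbitrarily small in terms of $n$.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $\eps_0>0$ such that for all $n\ge8$ and $\eps<\eps_0$, the infimum of $q/\tau^2$ over SQ learners for $\cH_{\relu}$ with error $\eps$ is
\[ \binom{n+\lceil1/\eps\rceil}{n}^{\Theta(1)} . \]
\end{theorem}

So at $\eps=1/n$ a learner needs $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$. The sharp constant $\kappa$ also persists in the lower bound whenever $1/\eps=o(n)$ (Theorem~\ref{thm:explicit}).

To state the other results, say that a problem with fixed $\eps$ has \emph{exponent at least} $d$ if, for every $0<c<1$, learners with $2^{n^c}$ queries need $\tau\le n^{-(1-c)d/2+o(1)}$. It has \emph{exponent at most} $d$ if such a tolerance suffices. An asymptotic formula for the exponent asserts both bounds, as $\eps\to0$.

\begin{theorem}\label{thm:others}
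For generic $\eps<1$, the exponent of learning halfspaces with error $\eps$ is exactly $d_{\sgn}(\eps)$, which is $(1+o(1))\pi/(4\eps^2)$. For the sigmoid $\sigma(t)=1/(1+e^{-t})$, the exponent is $(1+o(1))\ln^2(1/\eps)/(2\pi^2)$.
\end{theorem}

The halfspace result also holds for Boolean labels and hypotheses, where error $\eps$ means excess 0-1 loss $\eps/2$. For sigmoids, the order $\ln^2(1/\eps)$ appears in \cite{GGK20}.

Finally, ReLU regression is often posed in square loss: output any $f$ with $\Ex[(f(x)-y)^2]\le\inf_{h\in\cH_{\relu}}\Ex[(h(x)-y)^2]+\eps$.

\begin{theorem}\label{thm:square}
With labels in $[-1,1]$, the exponent of learning $\cH_{\relu}$ to excess square loss $\eps$ is $(\kappa_\sq+o(1))/\sqrt\eps$, where $\kappa_\sq=\pi^2/(16\sqrt{\pi-1})\approx0.42$.
\end{theorem}

Here even the order of the upper bound appears to be new. The usual analysis of $L^2$ polynomial regression gives $O(\eps^{-4/3})$. (The $L^2$-error formulation of \cite{DKPZ21} allows arbitrarily large labels, and its accuracy parameter is not the one above.)

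All our bounds concern queries and tolerance. We make no claims about running time, or about the sample complexity of algorithms outside the SQ model.

\paragraph{Our Approach}
Hidden-direction instances use labels of mean $g(v\cdot x)$, with $g$ orthogonal to low-degree Hermite polynomials. Such labels can leak $v$ through low-degree spherical harmonics multiplied by functions of $\|x\|_2$, as Joshi, Koubbi, Misiakiewicz and Srebro \cite{JKMS25} explain for single-index models. An agnostic adversary is free to remove this leak.
\begin{itemize}
\item We use labels of mean $g(v\cdot x/\|x\|_2)$ that contain no spherical harmonics of degree below $d$. We prove a tail bound for their correlation with any fixed query. It is sharp in the exponent down to probability $e^{-n^c}$, for every $c<1$.
\item We construct such functions $g$ explicitly, for every $n$ and $d$. After a change of variable, the density of a coordinate on the sphere is the modulus of a binomial characteristic function, and $g$ is built from the phase of that function.
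\item For the matching algorithm we grow a subspace until no conditional moment of degree at most $d$ reveals a new direction. A pointwise inequality for shifted ReLUs then shows that the error is $e_d$, with no constant factor lost.
\end{itemize}

\paragraph{Related Work}
Polynomial regression for agnostic learning goes back to \cite{KKMS08}. Lower bounds with exponent polynomial in $1/\eps$ were first proved in \cite{GGK20,DKZ20}. The use of $L^1$ duality is from \cite{DFTWW15,DKPZ21}, and the hidden-direction method is from \cite{DKS17}. For hardness under lattice assumptions see \cite{DKR23}. For recent proper learners and approximation schemes see \cite{TV26,LWY}.

The closest lower bound technique is that of \cite{JKMS25}, extended to multi-index models in \cite{LM26}. They bound $q/\tau^2$ by the dimension of a space of spherical harmonics, and Lemma~\ref{lem:tail}(a) is their second-moment argument. That argument says nothing once $q$ exceeds $n^d$, which is why we need Lemma~\ref{lem:tail}(b).

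The outer loop of our algorithm is the iterative subspace approximation of \cite{DIKZ25,DIKR25}. Our contribution there is the optimal tolerance and the exact error analysis. Our explicit witnesses adapt the classical Bernstein--Szeg\H{o} construction \cite{Sze75}. Ganzburg's limit theorems \cite{Gan02}, used in \cite{DKPZ21}, already connect $e_k(\sgn)$ and $e_k(\relu)$ with approximation by entire functions. We therefore do not claim the limiting constants as new approximation theory, although we prove what we use.

\paragraph{Organization}
Section~\ref{sec:sq} turns a witness into an SQ lower bound, and Section~\ref{sec:witness} constructs witnesses. Sections~\ref{sec:lower} and~\ref{sec:general} derive the lower bounds, and Section~\ref{sec:upper} gives the algorithms. Appendix~\ref{app:degree} computes the approximate degrees, and Appendix~\ref{app:square} treats square loss.

\section{Preliminaries}
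\paragraph{Notation}
Throughout, $n\ge8$, $x\sim\cN(0,I_n)$ and $z\sim\cN(0,1)$. For functions or random variables, $\inn{f,g}=\Ex[fg]$ and $\norm f=\inn{f,f}^{1/2}$. The $L^p$ norm is $\norm{\cdot}_{L^p}$, and $\|\cdot\|_2$ is the Euclidean norm. The orthonormal Hermite polynomials are $H_j$. For halfspaces we take $\|w\|_2=1$ and $\sgn(0)=1$. The $p$-concept with mean $f:\R^n\to[-1,1]$ is the distribution of $(x,y)$ with $y\in\{\pm1\}$ and $\Ex[y|x]=f(x)$.

\paragraph{Statistical Query (SQ) Model}
A query is a function $\psi(x,y)$ with values in $[-1,1]$, and the oracle may return any number within $\tau$ of $\Ex_\cD[\psi]$. An algorithm makes $q\ge1$ queries and may be adaptive and randomized. It must succeed with probability at least $2/3$ against every such oracle.

\paragraph{Spherical Harmonics}
The facts in this paragraph are standard; see \cite{AH12}. Write $x=ru$, where $r=\|x\|_2$ and $u$ is uniform on $\Sph^{n-1}$ and independent of $r$. For a unit vector $v$, the variable $t=u\cdot v$ has density $\rho_n(t)=c_n(1-t^2)^{(n-3)/2}$. Since $\Ex|t|=2c_n/(n-1)$, $\Ex|rt|=\sqrt{2/\pi}$ and $\Ex r\le\sqrt n$,
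\begin{equation}\label{eq:cn}
c_n\Ex r=\frac{n-1}{\sqrt{2\pi}},\qquad c_n\ge\frac{n-1}{\sqrt{2\pi n}} .
\end{equation}
The space $L^2(\Sph^{n-1})$ is the orthogonal sum of the spaces of spherical harmonics of degree $\ell\ge0$. Their dimensions $N_\ell$ increase with $\ell$, and $N_\ell\ge\binom{n+\ell-2}{\ell}$. Let $P_\ell$ be the orthogonal polynomials for $\rho_n$, normalized by $P_\ell(1)=1$. Then $\{\sqrt{N_\ell}P_\ell\}$ is an orthonormal basis of $L^2(\rho_n)$, and the degree-$\ell$ component of a function $f$ on the sphere is
\begin{equation}\label{eq:proj}
f_\ell(v)=N_\ell\Ex_u[f(u)P_\ell(u\cdot v)].
\end{equation}
Laplace's formula states that
\begin{equation}\label{eq:laplace}
P_\ell(t)=\Ex_\xi\big[(t+i\xi\sqrt{1-t^2})^\ell\big],
\end{equation}
where $\xi$ is a coordinate of a uniform point of $\Sph^{n-2}$. Every spherical harmonic $Y$ of degree $\ell$ satisfies
\begin{equation}\label{eq:hyper}
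\norm Y_{L^p}\le(p-1)^{\ell/2}\norm Y\qquad(p\ge2).
\end{equation}
This follows from the same inequality for degree-$\ell$ polynomials of Gaussians \cite{OD14}, applied to $r^\ell Y(u)$, since $\norm{r^\ell}_{L^p}\ge\norm{r^\ell}$.

\paragraph{Polynomial Approximation}
The functional $e_k$ is a seminorm. By $L^1$--$L^\infty$ duality,
\begin{equation}\label{eq:dual}
e_k(\phi)=\max\big\{\Ex[g(z)\phi(z)] : |g|\le1,\ \Ex[g(z)z^j]=0\text{ for }0\le j\le k\big\}.
\end{equation}
The following is proved in Appendix~\ref{app:degree}. It gives the asymptotics of $d_\phi(\eps)$ quoted in the introduction.

\begin{proposition}\label{prop:degree}
As $k\to\infty$:
\begin{enumerate}[(a)]
\item both $e_k(\relu)$ and $\bar e_k:=\sup_{s\in\R}e_k(\relu(s+\cdot))$ are $(\kappa+o(1))/k$;
\item $e_k(\sgn)=(1+o(1))\sqrt{\pi/(4k)}$;
\item both $e_k(\sigma)$ and $\sup_{0\le\lambda\le1}e_k(\sigma(\lambda\,\cdot))$ are $\exp(-(\pi+o(1))\sqrt{2k})$.
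\end{enumerate}
\end{proposition}

\section{Spherical witnesses and statistical queries}\label{sec:sq}

\begin{definition}
For $d\ge1$, a \emph{$d$-witness} in dimension $n$ is a measurable $g:[-1,1]\to[-1,1]$ with $\int gp\rho_n=0$ for every polynomial $p$ of degree less than $d$. For a unit vector $v$, put $g_v(x)=g(v\cdot x/\|x\|_2)$. The correlation $\cor_\phi(g)=\Ex[\phi(v\cdot x)g_v(x)]$ does not depend on $v$.
\end{definition}

\begin{lemma}\label{lem:tail}
Let $g$ be a $d$-witness, let $f:\R^n\to\R$ have $\norm f\le1$, and let $F(v)=\inn{f,g_v}$. For $v$ uniform on $\Sph^{n-1}$:
\begin{enumerate}[(a)]
\item $\Ex[F(v)^2]\le1/N_d$;
\item $\Pr\big[|F(v)|>(8(d+m)/n)^{d/2}\big]\le2e^{-m}$ for every $m>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $f$ by $u\mapsto\Ex_r f(ru)$ preserves $F$ and does not increase the norm. So we regard $f$ as a function on the sphere. Expand $g=\sum_{\ell\ge d}a_\ell\sqrt{N_\ell}P_\ell$, where $\sum a_\ell^2\le1$. By \eqref{eq:proj},
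\[ F=\sum_{\ell\ge d}a_\ell N_\ell^{-1/2}f_\ell , \]
which gives (a).

For (b), let $\lambda=8(d+m)/n$. Since $|F|\le1$, we may assume $\lambda<1$. Suppose that the set $\{F>\lambda^{d/2}\}$ has measure greater than $e^{-m}$. Let $\nu$ be its indicator divided by its measure. Then $0\le\nu\le e^m$ and $\Ex\nu=1$, so $\norm\nu_{L^{p'}}\le e^{m/p}$ for conjugate exponents $p,p'$. By Cauchy--Schwarz,
\[ \lambda^{d/2}<\inn{F,\nu}\le\sum_{\ell\ge d}|a_\ell|\,\norm{f_\ell}\frac{\norm{\nu_\ell}}{\sqrt{N_\ell}}\le\sup_{\ell\ge d}\frac{\norm{\nu_\ell}}{\sqrt{N_\ell}} . \]
We reach a contradiction by showing that $\norm{\nu_\ell}^2/N_\ell\le\lambda^d$ for all $\ell\ge d$.

\emph{Degrees $d\le\ell\le2d$.} We follow the proof of the level-$\ell$ inequality \cite{OD14}. By H\"older's inequality and \eqref{eq:hyper},
\[ \norm{\nu_\ell}^2=\inn{\nu,\nu_\ell}\le e^{m/p}(p-1)^{\ell/2}\norm{\nu_\ell}. \]
Taking $p=2+2m/\ell$ gives $\norm{\nu_\ell}^2\le(e(\ell+2m)/\ell)^\ell$. Since $N_\ell\ge((n-1)/\ell)^\ell$,
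\[ \frac{\norm{\nu_\ell}^2}{N_\ell}\le\left(\frac{2e(d+m)}{n-1}\right)^\ell\le\lambda^\ell\le\lambda^d . \]

\emph{Degrees $\ell>2d$.} By \eqref{eq:proj}, $\norm{\nu_\ell}^2/N_\ell=\Ex_{u,v}[\nu(u)\nu(v)P_\ell(u\cdot v)]$. Fix $u$, and put $t=u\cdot v$ and $W=t^2+(1-t^2)\xi^2\in[0,1]$. By \eqref{eq:laplace}, $|P_\ell(t)|\le\Ex_\xi W^{\ell/2}\le\Ex_\xi W^d$.

For uniform $v$, the variable $W$ has the law of $v_1^2+v_2^2$. So $\Pr[W>s]=(1-s)^{(n-2)/2}\le e^{-(n-2)s/2}$ for $0\le s\le1$. Comparing with an exponential variable, for real $j\ge1$ we get
\[ \Ex W^j\le\Gamma(j+1)\left(\frac2{n-2}\right)^j\le\left(\frac{2j}{n-2}\right)^j . \]
H\"older's inequality with $p=1+m/d$ now gives
\[ \Ex_{v,\xi}[\nu(v)W^d]\le e^{m/p}\big(\Ex W^{dp}\big)^{1/p}\le\left(\frac{2e(d+m)}{n-2}\right)^d\le\lambda^d , \]
where the last step uses $n\ge8$. Averaging against $\nu(u)$ gives the required bound.

Thus $\Pr[F>\lambda^{d/2}]\le e^{-m}$. The same argument applies to $-f$.
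\end{proof}

\begin{theorem}\label{thm:sq}
Let $g$ be a $d$-witness, let $0\le b<1$, and let $\cD_v$ be the $p$-concept with mean $b+(1-b)g_v$. Let $\alpha>0$ satisfy $\alpha^2N_d\ge3$. Suppose that for every unit $v$, an algorithm making $q$ queries of tolerance $\tau$ to $\cD_v$ finds, with probability at least $2/3$, a function $f$ with $\norm f\le1$ and $|\inn{f,g_v}|\ge\alpha$. Then \eqref{eq:main} holds.
\end{theorem}
\begin{proof}
Let $\cD_0$ be the $p$-concept with constant mean $b$. For a query $\psi$, put $\tilde\psi(x)=(\psi(x,1)-\psi(x,-1))/2$. Then $\norm{\tilde\psi}\le1$ and $\Ex_{\cD_v}\psi-\Ex_{\cD_0}\psi=(1-b)\inn{\tilde\psi,g_v}$.

Fix the random bits, and answer every query by its expectation under $\cD_0$. This produces queries $\psi_1,\dots,\psi_q$ and an output $f$, none of which depends on $v$. We may assume $\norm f\le1$. For $\cD_v$, use the oracle that returns the $\cD_0$ expectation whenever this is legal. The run is then the same, unless $|\inn{\tilde\psi_i,g_v}|>\tau$ for some $i$. Averaging over $v$ and the random bits, and applying Lemma~\ref{lem:tail}(a) to the output, we get
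\[ \frac23\le\frac1{\alpha^2N_d}+q\,\Pi,\qquad\text{where }\Pi=\sup_{\norm{f'}\le1}\Pr_v\big[|\inn{f',g_v}|>\tau\big]. \]
So $q\Pi\ge1/3$. Lemma~\ref{lem:tail}(a) gives $\Pi\le1/(\tau^2N_d)$, which proves the second inequality of \eqref{eq:main}. If the first inequality failed, Lemma~\ref{lem:tail}(b) with $m=\ln(8q)$ would give $q\Pi\le1/4$.
\end{proof}

\begin{corollary}\label{cor:sq}
Suppose that some $d$-witness has $\cor_\phi(g)\ge\eps+R\sqrt{3/N_d}$. Then every SQ learner for $\cH_\phi$ with error $\eps$ satisfies \eqref{eq:main}.
\end{corollary}
\begin{proof}
Take $b=0$. A correct output has $\inn{f,g_v}\ge\cor_\phi(g)-\eps$. Apply Theorem~\ref{thm:sq} to $f/R$.
\end{proof}

\section{Explicit spherical witnesses}\label{sec:witness}

\begin{proposition}\label{prop:witness}
Let $d\ge2$ and $\Lambda=\Lambda(d)=2d+d^2/(n-1)$. For each of the three activations there is a $d$-witness $g$ with, respectively,
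\[ \cor_{\relu}(g)\ge(1-o(1))\frac{2\kappa}{\Lambda},\qquad \cor_{\sgn}(g)\ge(1-o(1))\sqrt{\frac{\pi(1-1/n)}{2\Lambda}},\qquad \cor_\sigma(g)\ge c_1e^{-\pi\sqrt\Lambda}. \]
Here $c_1>0$ is absolute, and $o(1)$ tends to zero as $d\to\infty$, uniformly in $n$.
\end{proposition}

We first record some integrals.

\begin{lemma}\label{lem:integrals}
Let $A>0$ and $t=A\sin\theta$ with $|\theta|\le\pi/2$. For an integer $L\ge3$, let $T_L(t)=\cos L\theta$ if $L$ is odd, and $T_L(t)=\sin L\theta$ if $L$ is even. With all integrals over $[-A,A]$:
\begin{enumerate}[(a)]
\item $\int p\,T_L\,dt=0$ for every polynomial $p$ of degree less than $L-1$;
\item for odd $L$, $\int\relu(t)\,T_L\,dt=-A^2/(L^2-4)$;
\item for even $L$, $\int\sgn(t)\,T_L\,dt=2AL/(L^2-1)$;
\item for even $L$ and $r>0$, $\int\sigma(rt)\,T_L\,dt\ge(2\pi/r)e^{-\pi L/(rA)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the integrand in the variable $\theta$ is invariant under $\theta\mapsto\pi-\theta$. So the integral is half of the integral over a full period. That vanishes because $p(A\sin\theta)\cos\theta$ is a trigonometric polynomial of degree less than $L$.

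The integrals in (b) and (c) equal
\[ \frac{A^2}4\int_0^{\pi/2}\big(\sin(L+2)\theta-\sin(L-2)\theta\big)d\theta\quad\text{and}\quad A\int_0^{\pi/2}\big(\sin(L+1)\theta+\sin(L-1)\theta\big)d\theta, \]
and $\int_0^{\pi/2}\sin j\theta\,d\theta=1/j$ for odd $j$.

For (d), let $b>0$ and $s=e^{-2\arsinh(b/A)}$. Then $t^2+b^2$ is a constant multiple of $|1-se^{2i\theta}|^2$. Differentiating the logarithm gives $t\,dt/(t^2+b^2)=2\sum_{j\ge1}s^j\sin(2j\theta)\,d\theta$. Hence
\[ \int\frac{t}{t^2+b^2}\,T_L\,dt=\pi s^{L/2}\ge\pi e^{-Lb/A}. \]
The partial fraction expansion of $\tanh$ gives $\sigma(rt)=\frac12+\frac2r\sum_{j\ge0}t/(t^2+b_j^2)$, where $b_j=(2j+1)\pi/r$. The constant contributes zero and every other term contributes positively. Keep only $j=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Choose $K\in\{d+1,d+2\}$, odd for the ReLU and even otherwise. Put
\[ n'=n-3,\qquad \beta=\frac{K}{2(K+n')},\qquad A=2\sqrt{\beta(1-\beta)},\qquad K^*=K+2\beta n' . \]
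Then $\beta<1/2$, $A<1$, $\beta n'\le K/2$ and $K\le K^*\le2K$. Direct substitution gives
\begin{equation}\label{eq:freq}
(K^*/A)^2=K(K+2n')\le(n-1)\Lambda(K).
\end{equation}
Uniformly in $n$, we have $\Lambda(K)=(1+o(1))\Lambda(d)$ and $\sqrt{\Lambda(K)}\le\sqrt{\Lambda(d)}+O(1)$. So it suffices to prove the bounds with $\Lambda(K)$.

All our witnesses vanish for $|t|>A$. For $t=A\sin\theta$ we have $|1-\beta+\beta e^{2i\theta}|^2=1-t^2$. Let $\vartheta(\theta)=n'\arg(1-\beta+\beta e^{2i\theta})$ and $B\sim\mathrm{Bin}(n',\beta)$. The construction rests on the identity
\begin{equation}\label{eq:binomial}
\rho_n(t)e^{i\vartheta(\theta)}=c_n(1-\beta+\beta e^{2i\theta})^{n'}=c_n\Ex e^{2iB\theta}.
\end{equation}

\emph{Sigmoid.} Take $g(t)=\sin(K\theta+\vartheta(\theta))$. By \eqref{eq:binomial}, $\rho_ng=c_n\Ex T_{K+2B}$ on $[-A,A]$. So $g$ is a $d$-witness by Lemma~\ref{lem:integrals}(a). Since $\Ex[K+2B]=K^*$, Lemma~\ref{lem:integrals}(d) and Jensen's inequality give
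\[ \cor_\sigma(g)\ge\Ex_r\left[\frac{2\pi c_n}{r}e^{-\pi K^*/(rA)}\right]. \]
The probability that $\sqrt n\le r\le2\sqrt n$ is at least a positive absolute constant. The claim now follows from \eqref{eq:cn} and \eqref{eq:freq}.

\emph{ReLU and sign.} A single sinusoid would lose a constant factor, so we imitate a square wave near $t=0$. Fix $J$. For odd $j\le J$, put
\[ s_j=\frac4{\pi j}\Big(1-\frac j{J+1}\Big),\qquad s_j'=(-1)^{(j-1)/2}s_j . \]
The sums $\sum s_j\sin j\theta$ and $\sum s'_j\cos j\theta$ are Fej\'er means of $\sgn(\sin\theta)$ and $\sgn(\cos\theta)$, so they are bounded by $1$ in absolute value. As $J\to\infty$,
\begin{equation}\label{eq:fejer}
\sum s_j/j\to\pi/2,\qquad \sum s_j'/j^2\to\pi^2/8 .
\end{equation}
Let $m=\lceil K^{4/5}\rceil$, and let $B'$ be $B$ plus an independent $\mathrm{Bin}(m,1/2)$ variable. Let $K_j$ be the least integer of the same parity as $K$ with $K_j+2\beta n'+m\ge j(K^*+m)$. Note that $K_j\ge K$. Define
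\begin{align*}
\tilde g(t)&=-\cos^m\theta\sum s_j'\cos\big((K_j+m)\theta+\vartheta(\theta)\big)&&\text{for the ReLU},\\
\tilde g(t)&=\cos^m\theta\sum s_j\sin\big((K_j+m)\theta+\vartheta(\theta)\big)&&\text{for the sign}.
\end{align*}
Put $L_j=K_j+2B'$. Since $e^{im\theta}\cos^m\theta=((1+e^{2i\theta})/2)^m$, identity \eqref{eq:binomial} shows that $\rho_n\tilde g$ equals $-c_n\sum s'_j\Ex T_{L_j}$ or $c_n\sum s_j\Ex T_{L_j}$, respectively. So $\tilde g$ is orthogonal to all polynomials of degree less than $d$.

Next we bound $|\tilde g|$. The function $\vartheta$ is odd, and $\vartheta'(0)=2\beta n'$. For $|\theta|\le\pi/4$ we have $|1-\beta+\beta e^{2i\theta}|\ge1/2$, and hence $|\vartheta'''|=O(\beta n')=O(K)$. In this range,
\[ (K_j+m)\theta+\vartheta(\theta)=j(K^*+m)\theta+O(|\theta|+K|\theta|^3). \]
So replacing the $j$th phase by $j(K^*+m)\theta$ changes its sine or cosine by $O(|\theta|+K|\theta|^3)$. For $|\theta|>\pi/4$ this last statement is trivial. Using the bound on the Fej\'er means and $\cos^m\theta\le e^{-m\theta^2/2}$, we get
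\[ |\tilde g|\le1+O_J(m^{-1/2}+Km^{-3/2})=1+O_J(K^{-1/5}). \]
Dividing $\tilde g$ by this bound gives a $d$-witness.

It remains to compute the correlations. We have $L_j\ge K$, $\Ex L_j=j(K^*+m)+O(1)$ and $\Var L_j\le3K$. So $L_j/(jK^*)$ is at least $1/(2j)$ and tends to $1$ in probability as $K\to\infty$, uniformly in $n$. By Lemma~\ref{lem:integrals}(b) and (c), for fixed $J$,
\begin{align*}
\cor_{\relu}(\tilde g)&=(\Ex r)\,c_n\sum s'_j\Ex\frac{A^2}{L_j^2-4}=(\Ex r)\,c_n\Big(\frac A{K^*}\Big)^2\Big(\sum\frac{s'_j}{j^2}+o(1)\Big),\\
\cor_{\sgn}(\tilde g)&=c_n\sum s_j\Ex\frac{2AL_j}{L_j^2-1}=2c_n\frac A{K^*}\Big(\sum\frac{s_j}j+o(1)\Big).
\end{align*}
Since $J$ may be taken arbitrarily large, the claims follow from \eqref{eq:cn}, \eqref{eq:freq} and \eqref{eq:fejer}.
\end{proof}

\section{Lower bounds for ReLUs, sigmoids, and halfspaces}\label{sec:lower}
The witnesses above work in every dimension, so in this section $\eps$ may depend on $n$.

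\begin{theorem}\label{thm:explicit}
Let $d^*$ be $\kappa/\eps$ for the ReLU, $\pi/(4\eps^2)$ for the sign, and $\ln^2(1/\eps)/(2\pi^2)$ for the sigmoid. For every $0<\eta<1$ there is $\eps_1>0$ such that the following holds. If $\eps<\eps_1$, $d=\lfloor(1-\eta)d^*\rfloor$ and $n\ge d/\eps_1$, then every SQ learner for $\cH_\phi$ with error $\eps$ satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
Here $\Lambda\le2d(1+\eps_1)$. For small $\eps_1$, Proposition~\ref{prop:witness} gives in each case a $d$-witness with correlation at least $(1+\eta/2)\eps$. Also $R\le1$ and $N_d\ge2^d$, and $d/\ln(1/\eps)\to\infty$ as $\eps\to0$. So $R\sqrt{3/N_d}\le\eta\eps/2$, and Corollary~\ref{cor:sq} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uniform}]
Let $d=\lfloor c_2\min\{1/\eps,\sqrt{n/\eps}\}\rfloor$ for a small absolute constant $c_2$. Then $\Lambda\le4c_2/\eps$, and $d$ is large when $\eps_0$ is small. So Proposition~\ref{prop:witness} gives a $d$-witness with correlation at least $2\eps$. Since $n\ge8$, we have $N_d\ge\binom{d+6}{6}=\Omega(\eps^{-3})$. Hence Corollary~\ref{cor:sq} applies, and $q/\tau^2\ge\frac13\binom{n+d-2}{d}$.

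Let $k=\lceil1/\eps\rceil$, and recall that $\ln\binom{a+b}{a}=\Theta(a\ln(1+b/a))$ for $1\le a\le b$. If $k\le n$, then $d=\Theta(k)$, and $\ln\binom{n+d-2}d=\Theta(k\ln(1+n/k))$. If $k>n$, then $d=\Theta(\sqrt{nk})$, and
\[ \ln\binom{n+d-2}d=\Theta\big(n\ln(1+\sqrt{k/n})\big)=\Theta\big(n\ln(1+k/n)\big). \]
In both cases this is $\Theta(\ln\binom{n+k}{n})$.
\end{proof}

\section{Lower bounds for general activations}\label{sec:general}
For fixed $\eps$ we can reach the degree $d_\phi(\eps)$ exactly, by moving an optimal solution of \eqref{eq:dual} to the sphere.

\begin{theorem}\label{thm:general}
Let $\phi$ be continuous almost everywhere, with $|\phi|$ bounded by a polynomial. Fix $0<\eps<e_0(\phi)$, and let $d=d_\phi(\eps)$. For all large $n$, every SQ learner for $\cH_\phi$ with error $\eps$ satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
Let $G$ attain the maximum in \eqref{eq:dual} for $k=d-1$. Then $\Ex[G\phi]=e_{d-1}(\phi)>\eps$. Let $\gamma_n$ be the density of $\sqrt n\,t$ for $t\sim\rho_n$. It converges pointwise to the Gaussian density, and $\gamma_n(s)\le Ce^{-s^2/4}$ for an absolute $C$. By dominated convergence, $\int G(s)s^j\gamma_n(s)\,ds\to0$ for $j<d$.

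The matrices $(\int_{-1}^1s^{i+j}\gamma_n(s)\,ds)_{0\le i,j<d}$ converge to a positive definite matrix. So there are polynomials $p_n$ of degree less than $d$, with coefficients tending to zero, such that $G-p_n1_{[-1,1]}$ is $\gamma_n$-orthogonal to $1,s,\dots,s^{d-1}$. Put
\[ G_n=\frac{G-p_n1_{[-1,1]}}{1+\max_{[-1,1]}|p_n|},\qquad g(t)=G_n(\sqrt n\,t). \]
Then $g$ is a $d$-witness, $G_n\to G$ uniformly, and
\[ \cor_\phi(g)=\int\Ex_r\big[\phi(rs/\sqrt n)\big]G_n(s)\gamma_n(s)\,ds . \]
The variable $r/\sqrt n$ tends to $1$ in probability, and each of its moments is bounded in $n$. So the inner expectation is bounded by a fixed polynomial in $|s|$, and it tends to $\phi(s)$ at every point of continuity. By dominated convergence, $\cor_\phi(g)\to e_{d-1}(\phi)>\eps$. Since $N_d\to\infty$, Corollary~\ref{cor:sq} applies for large $n$.
\end{proof}

With Proposition~\ref{prop:degree}, this proves Theorem~\ref{thm:main}(a) and the lower bounds in Theorem~\ref{thm:others}.

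\section{Upper bounds for ReLUs, sigmoids, and halfspaces}\label{sec:upper}
In the first three subsections we fix a degree $k\ge1$ and a small $\eta>0$, and take $n$ large. The block size $m\in\{1,\dots,n\}$ controls the tradeoff.

\subsection{Trading queries for tolerance}
We use a standard device for approximating the Euclidean ball by a polytope, which is to take a net in each block of coordinates (see e.g.\ \cite{BGK01}).

\begin{lemma}\label{lem:moments}
Let $E\subseteq\R^n$ be a known set and let $0<\zeta<1$. Using $O_k((n5^m)^k)$ queries of tolerance $\Omega_{k,\zeta}((m/(n\ln n))^{k/2})$, one can estimate $\Ex[y1_E(x)(v\cdot x)^j]$ to within $\zeta$, simultaneously for all unit $v$ and all $0\le j\le k$.
\end{lemma}
\begin{proof}
Split the coordinates into $L=\lceil n/m\rceil$ blocks of size at most $m$. In each block take a $1/2$-net of the unit sphere, of size at most $5^m$. Let $U$ be the union of these nets. By repeatedly approximating the residual, any vector in one block is a combination of net points whose coefficients have $\ell_1$ norm at most twice its length. By Cauchy--Schwarz over the blocks, every unit $v$ equals $\sum_{u\in U}c_uu$ with $\sum|c_u|\le2\sqrt L$.

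Expanding $(v\cdot x)^j$, it suffices to estimate $\Ex[y1_E\prod_{i\le j}(u_i\cdot x)]$ to within $\zeta'=\zeta(2\sqrt L)^{-k}$ for all $u_1,\dots,u_j\in U$. The product is at most $\max_i|u_i\cdot x|^j$ in absolute value. By the Gaussian tail bound, clipping it at height $Q=O_{k,\zeta}(\ln^{k/2}n)$ changes the expectation by at most $\zeta'/2$. The clipped expectation takes one query of tolerance $\zeta'/(2Q)$.
\end{proof}

\subsection{Finding a subspace}
Choose a finite partition of $\R$ into intervals, symmetric about $0$. Let $[z]$ be the Gaussian conditional mean of the interval containing $z$. Take the partition fine enough that
\begin{equation}\label{eq:round}
\norm{H_j(z)-\Ex[H_j(z)\mid[z]]}\le\eta\qquad(1\le j\le k).
\end{equation}
In particular $\norm{z-[z]}\le\eta$. Given orthonormal vectors $v_1,\dots,v_T$ with span $V$, define
\[ X=\sum_i[v_i\cdot x]\,v_i,\qquad M=\Ex[y\mid X],\qquad M_{j,v}=\Ex[yH_j(v\cdot x)\mid X]. \]

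\begin{algorithm}[ht]
\caption{Subspace search, after \cite{DIKZ25}}\label{alg}
\begin{algorithmic}
\State Start with an empty list of vectors.
\Loop
\State Find estimates $\widehat M$ and $\widehat M_{j,v}$ with pointwise error at most $\eta$, for all unit $v$ and $1\le j\le k$.
\State If $\norm{\widehat M_{j,v}}>3\eta$ for some unit $v\perp V$ and $1\le j\le k$, append $v$. Otherwise return $\widehat M$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:alg}
Algorithm~\ref{alg} appends at most $1/\eta^2$ vectors. It can be run with $O_{k,\eta}((n5^m)^k)$ queries of tolerance $\Omega_{k,\eta}((m/(n\ln n))^{k/2})$. When it stops, $\norm{M_{j,v}}\le4\eta$ for all unit $v\perp V$ and $1\le j\le k$.
\end{lemma}
\begin{proof}
Suppose $v$ is appended, so that $\norm{M_{j,v}}>2\eta$. The variable $z=v\cdot x$ is independent of $X$. Let $\bar H=\Ex[H_j(z)\mid[z]]$, which has mean zero and norm at most $1$. By \eqref{eq:round} and $|y|\le1$, we have $\norm{\Ex[y\bar H\mid X]}>\eta$.

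The next value of $M$ is $M'=\Ex[y\mid X,[z]]$, and $\Ex[y\bar H\mid X]=\Ex[(M'-M)\bar H\mid X]$. Conditional Cauchy--Schwarz gives $\norm{M'-M}>\eta$, and so $\norm{M'}^2>\norm M^2+\eta^2$. Since $|M|\le1$, this happens at most $1/\eta^2$ times.

The number of values of $X$ is therefore bounded in terms of $k$ and $\eta$. Their probabilities are known, and are bounded below in the same terms. Apply Lemma~\ref{lem:moments} to each level set of $X$, with $\zeta$ small in terms of $k$ and $\eta$. The last claim follows from the stopping rule.
\end{proof}

Taking $m=\lfloor n^c/(3k)\rfloor$ gives, for large $n$, at most $2^{n^c}$ queries of tolerance
\begin{equation}\label{eq:tol}
\Omega_{k,\eta}\big(n^{-(1-c)k/2}/\ln^{k/2}n\big).
\end{equation}

\subsection{The error of the hypothesis}
Let $V$, $X$ and $M$ take their final values. Let $\phi$ be Lipschitz or the sign function. We compare our hypothesis with $h=\phi(w\cdot x)$. The comparison with $-h$ follows by negating $y$, $M$ and the hypothesis.

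Write $w=a+bv$ with $a\in V$, $b\ge0$ and $v\perp V$ a unit vector. Put $z=v\cdot x$ and
\[ \tilde h=\phi(a\cdot X+bz),\qquad \mu_X=\Ex[\tilde h\mid X],\qquad \delta_X=e_k\big(\phi(a\cdot X+b\,\cdot)\big). \]
Below, $o_\eta(1)$ tends to zero as $\eta\to0$ for fixed $k$ and $\phi$, uniformly in $n$, $w$ and $\cD$.

\begin{lemma}\label{lem:key}
We have $\norm{h-\tilde h}=o_\eta(1)$, $\Ex\delta_X\le e_k(\phi(\|w\|_2\,\cdot))+o_\eta(1)$, and
\[ \Ex[yh]\le\Ex\delta_X+\Ex\big[\mu_XM+\delta_X|M|\big]+o_\eta(1). \]
\end{lemma}
\begin{proof}
The rounding errors $v_i\cdot x-[v_i\cdot x]$ are independent and centered, so $\norm{a\cdot x-a\cdot X}\le\eta$. This gives the first claim for Lipschitz $\phi$. For the sign function it gives $\Pr[h\ne\tilde h]\le\Pr[|w\cdot x|\le\sqrt\eta]+\eta$, which also suffices.

Let $p$ be any polynomial of degree at most $k$. Once the projection of $x$ on $V$ is fixed, $p(w\cdot x)$ is a polynomial in $z$ of degree at most $k$. So $\Ex\delta_X\le\Ex|\tilde h-p(w\cdot x)|$, and the second claim follows from the first.

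For each value of $X$, let $\sum_{j\le k}\alpha_j(X)H_j(z)$ be a best $L^1$ approximation to $\tilde h$. Its conditional $L^1$ norm is at most $2\Ex[|\tilde h|\mid X]$. All norms on univariate polynomials of degree at most $k$ are equivalent, so $\norm{\alpha_j}=O_k(\norm{\tilde h})$. Since $|y|\le1$,
\[ \Ex[y\tilde h]\le\Ex\delta_X+\inn{\alpha_0,M}+\sum_{j=1}^k\inn{\alpha_j,M_{j,v}} . \]
The sum is $o_\eta(1)$ by Lemma~\ref{lem:alg}. Finally, $|\alpha_0-\mu_X|\le\delta_X$.
\end{proof}

Bounding $|M|$ by $1$ here would cost a factor of two in the error, and hence in the exponent for ReLUs. The next lemma avoids this loss. Put
\[ \mu(s)=\Ex\relu(s+z),\qquad \delta_k(s)=e_k(\relu(s+\cdot)),\qquad \chi_k=\sup_s\delta_k(s)\big(2\mu(s)+\delta_k(s)\big). \]

\begin{lemma}\label{lem:shift}
We have $\chi_k\to0$. Moreover, there is $k_0$ such that $(\mu(s)+\delta_k(s))^2\le\Ex[\relu(s+z)^2]$ for all $k\ge k_0$ and all $s$.
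\end{lemma}
\begin{proof}
Approximating by $0$ or by $s+z$ shows that $\delta_k(s)\le\mu(-|s|)$, which decays faster than any power of $|s|$. Also $\mu(s)\le1+|s|$ and $\delta_k(s)\le\bar e_k\to0$. Together these give $\chi_k\to0$.

For $s\ge-1$, the variance of $\relu(s+z)$ is at least its squared covariance with $z$. That covariance is $\Pr[z>-s]\ge\Pr[z>1]$. So the variance exceeds $\chi_k$ for large $k$, which gives the inequality. For $s<-1$, Cauchy--Schwarz gives
\[ (\mu(s)+\delta_k(s))^2\le4\mu(s)^2\le4\Pr[z>1]\,\Ex[\relu(s+z)^2], \]
and $4\Pr[z>1]<1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $k\ge1$, $\eps>0$ and $0<c<1$. For large $n$, the class $\cH_\phi$ can be learned with error $\eps$ using $2^{n^c}$ queries of tolerance $\Omega(n^{-(1-c)k/2}/\ln^{k/2}n)$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\phi=\relu$, $k\ge k_0$ and $\eps>e_k(\relu)$;
\item $\phi=\sgn$ and $\eps>e_k(\sgn)$, in which case the hypothesis is Boolean;
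\item $\phi$ is Lipschitz and $\eps>2\sup_{0\le\lambda\le1}e_k(\phi(\lambda\,\cdot))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg} with $\eta$ small enough, at the cost given by \eqref{eq:tol}. In cases (a) and (c), output $f=R\widehat M/\norm{\widehat M}$, or $0$ if $\widehat M=0$. Then $\Ex[yf]=\inn{M,f}\ge R\norm M-2R\eta$.

In case (a), homogeneity and Lemma~\ref{lem:shift} with $s=a\cdot X/b$ give $(\mu_X+\delta_X)^2\le\Ex[\tilde h^2\mid X]$. This also holds when $b=0$, since then $\delta_X=0$. By Lemma~\ref{lem:key} and Cauchy--Schwarz,
\[ \Ex[yh]\le e_k(\relu)+\norm{\tilde h}\norm M+o_\eta(1)\le e_k(\relu)+R\norm M+o_\eta(1). \]

In case (c), use $|M|\le1$ and $\norm{\mu_X}\le\norm{\tilde h}$ to get $\Ex[yh]\le2\Ex\delta_X+R\norm M+o_\eta(1)$.

In case (b), output $f=\sgn(\widehat M)$, so that $\Ex[yf]\ge\Ex|M|-2\eta$. Approximating by the constant $\sgn(\mu_X)$ shows that $\delta_X\le1-|\mu_X|$. So Lemma~\ref{lem:key} gives $\Ex[yh]\le e_k(\sgn)+\Ex|M|+o_\eta(1)$.
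\end{proof}

If $\eps$ is generic and $k=d_\phi(\eps)$, then $e_k(\phi)<\eps$. This proves Theorem~\ref{thm:main}(b) and the halfspace bound in Theorem~\ref{thm:others}. The sigmoid bound follows from case (c) and Proposition~\ref{prop:degree}(c).

\subsection{Arbitrary accuracy}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uniform}]
Take $k=\Theta(1/\eps)$ and a polynomial $p$ of degree at most $k$ with $\Ex|\relu(z)-p(z)|\le\eps/8$. Let $N=\binom{n+k}{k}$. It suffices to achieve $q/\tau^2=N^{O(1)}$. Note that $N$ is at least each of $k$, $2^{\min(n,k)}$ and $(n/k)^k$.

For unit $w$, let $p_w(x)=p(w\cdot x)1\{\|x\|_2\le r_0\}$, where $r_0^2=C(n+\ln k)$. For a large absolute $C$, Cauchy--Schwarz gives $\Ex|\relu(w\cdot x)-p_w(x)|\le\eps/4$.

We claim that $|p_w|\le N^{O(1)}$. Let $a=\min(r_0,\sqrt k)$. Since $\Ex|p(z)|\le1$, we have $\int_{-a}^a|p|=O(e^{a^2/2})$. Expanding in Legendre polynomials gives
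\[ \max_{[-a,a]}|p|\le\frac{(k+1)^2}{2a}\int_{-a}^a|p|=N^{O(1)} . \]
This proves the claim if $r_0\le\sqrt k$. Otherwise $k=O(n)$ and $r_0^2=O(n)$. By the extremal growth of Chebyshev polynomials, passing from $[-a,a]$ to $[-r_0,r_0]$ costs a factor of at most $(2r_0/\sqrt k)^k=(O(n/k))^{k/2}=N^{O(1)}$.

The functions $p_w$ form a compact subset of a space of dimension at most $N$. Choose among them a basis of their span with the largest absolute determinant (a barycentric spanner \cite{AK08}). By Cramer's rule, every $p_w$ has coefficients in $[-1,1]$ in this basis. Estimate the correlation of $y$ with each basis function to within $\eps/(4N)$. This takes at most $N$ queries of tolerance $N^{-O(1)}$. We then know $\Ex[y\relu(w\cdot x)]$ to within $\eps/2$ for every unit $w$. Output the signed unit-weight ReLU with the largest estimate. By homogeneity, its error is at most $\eps$.
\end{proof}

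\appendix
\section{Approximate degree of the three activations}\label{app:degree}
Here we prove Proposition~\ref{prop:degree}.

For the lower bounds, let $g$ be a $(k+1)$-witness and let $p$ have degree at most $k$. For each fixed $r$, $p(rt)$ is a polynomial in $t$, so $\Ex[p(v\cdot x)g_v(x)]=0$. Hence $\cor_\phi(g)\le e_k(\phi)$. Now apply Proposition~\ref{prop:witness} and let $n\to\infty$, so that $\Lambda\to2(k+1)$.

For the upper bounds, we first show that frequencies below $\sqrt{2k}$ are easy to approximate. Complex-analytic arguments of a similar kind appear in \cite{KW25}.

\begin{lemma}\label{lem:wave}
If $u=\xi^2/(2k)\le1$, then $e_k(\cos(\xi\,\cdot+\alpha))\le(ue^{1-u})^{k/2}$ for every phase $\alpha$.
\end{lemma}
\begin{proof}
Let $g$ be feasible in \eqref{eq:dual}, and put $\Psi(\zeta)=\Ex[g(z)e^{i\zeta z}]$. This function is entire, vanishes to order at least $k$ at $0$, and satisfies $|\Psi(\zeta)|\le e^{(\operatorname{Im}\zeta)^2/2}$. So $|e^{\zeta^2/4}\Psi(\zeta)|\le e^{|\zeta|^2/4}$. Apply the maximum principle to $\zeta^{-k}e^{\zeta^2/4}\Psi(\zeta)$ on the disc $|\zeta|\le\sqrt{2k}$. This gives $|\Psi(\xi)|\le e^{-\xi^2/4}e^{k/2}u^{k/2}$, which is the claim.
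\end{proof}

Fix $0<\eta<1$. For $|\xi|\le(1-\eta)\sqrt{2k}$, the bound in the lemma is $e^{-\Omega_\eta(k)}$.

\paragraph{ReLU and sign}
Consider the $2\pi$-periodic functions $B_1(\theta)=\sum_{j\ge1}\sin(j\theta)/j$ and $B_2(\theta)=\sum_{j\ge1}\cos(j\theta)/j^2$. For $0<|\theta|<2\pi$,
\[ B_1(\theta)=\frac{\pi\sgn(\theta)-\theta}2,\qquad B_2(\theta)=\frac{\pi^2}6-\frac{\pi|\theta|}2+\frac{\theta^2}4 . \]
We use the classical theorem of Favard, Akhiezer and Krein \cite[Chapter 7]{DL93}. For every integer $L\ge1$ there are trigonometric polynomials $S_1,S_2$ of degree less than $L$ with
\[ \int_{-\pi}^\pi|B_1-S_1|=\frac{\pi^2}{2L},\qquad\int_{-\pi}^\pi|B_2-S_2|=\frac{\pi^3}{8L^2}. \]

Take $L=\lfloor(1-\eta)k\sqrt{2k}\rfloor$. The coefficients of $S_i$ are $O(1)$, because its $L^1$ norm is. By Lemma~\ref{lem:wave}, $e_k(S_i((s+\cdot)/k))\le O(L)e^{-\Omega_\eta(k)}$, uniformly in $s$. The $2\pi k$-periodization of the Gaussian density is at most $(1+o(1))/\sqrt{2\pi}$ everywhere. Therefore
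\[ e_k\big(B_i((s+\cdot)/k)\big)\le(1+o(1))\frac k{\sqrt{2\pi}}\int_{-\pi}^\pi|B_i-S_i| . \]

On $0<|t|<2\pi k$, the functions $\relu(t)+\frac k\pi B_2(t/k)$ and $\sgn(t)-\frac2\pi B_1(t/k)$ agree with polynomials of degree at most $2$. Elsewhere they differ from those polynomials by $O(k+t^2)$. If $t=s+z$ with $|s|\le k$, that region contributes $e^{-\Omega(k^2)}$. Hence
\[ e_k(\relu(s+\cdot))\le\frac{1+o(1)}{\sqrt{2\pi}}\cdot\frac{\pi^2k^2}{8L^2}=\frac{\kappa+o(1)}{(1-\eta)^2k},\qquad e_k(\sgn)\le\frac{1+o(1)}{\sqrt{2\pi}}\cdot\frac{\pi k}{L}=\frac{1+o(1)}{1-\eta}\sqrt{\frac\pi{4k}} . \]
For $|s|>k$, approximating $\relu(s+z)$ by $0$ or by $s+z$ has error $e^{-\Omega(k^2)}$. Letting $\eta\to0$ proves parts (a) and (b).

\paragraph{Sigmoid}
We use the standard integral
\[ \sigma(\lambda z)=\frac12+\int_0^\infty\frac{\sin(\lambda\xi z)}{\sinh(\pi\xi)}\,d\xi , \]
and pair it with a feasible $g$ in \eqref{eq:dual}. Let $0\le\lambda\le1$ and $\xi\le(1-\eta)\sqrt{2k}$. Since $ue^{1-u}$ increases on $[0,1]$, Lemma~\ref{lem:wave} gives $|\Ex[g(z)\sin(\lambda\xi z)]|\le O(\xi/\sqrt k)\,e^{-\Omega_\eta(k)}$. As $\sinh(\pi\xi)\ge\pi\xi$, these frequencies contribute $O(e^{-\Omega_\eta(k)})$. The remaining frequencies contribute $O(e^{-\pi(1-\eta)\sqrt{2k}})$. Letting $\eta\to0$ proves part (c). \qed

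\section{Square loss for ReLUs}\label{app:square}
Here we prove Theorem~\ref{thm:square}. Let $\nu_0=\Var\relu(z)=\frac12-\frac1{2\pi}$, so that $\kappa_\sq=\kappa/\sqrt{\nu_0}$.

\paragraph{Lower bound}
Fix $0<\eta<1$ and let $d=\lfloor(1-\eta)\kappa_\sq/\sqrt\eps\rfloor$. For small $\eps$ and large $n$, Proposition~\ref{prop:witness} gives a $d$-witness $g$ with correlation at least $\delta=\sqrt{(1+\eta)\nu_0\eps}$. Scale $g$ down so that its correlation is exactly $\delta$. Put
\[ h=\frac\delta{\nu_0}\relu(v\cdot x)\in\cH_{\relu},\qquad b=\Ex h=O(\sqrt\eps),\qquad f^*=b+(1-b)g_v . \]
For the $p$-concept with mean $f^*$, the square loss of a function $f$ equals, up to a term independent of $f$,
\[ \mathcal L(f)=\norm{f-b}^2-2(1-b)\inn{f-b,g_v}. \]
Since $\Ex g_v=0$, we have $\mathcal L(h)=-(1-2b)\delta^2/\nu_0$. Let $f_1=(f-b)/\norm{f-b}$, or $0$ if $f=b$. Completing the square gives $\mathcal L(f)\ge-\inn{f_1,g_v}^2$. So a hypothesis with excess loss at most $\eps$ satisfies
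\[ \inn{f_1,g_v}^2\ge(1-2b)(1+\eta)\eps-\eps\ge\eta\eps/2 \]
when $\eps$ is small. For large $n$, Theorem~\ref{thm:sq} gives \eqref{eq:main}. Hence the exponent is at least $d$.

\paragraph{Upper bound}
We need one more fact about shifted ReLUs.

\begin{lemma}\label{lem:var}
For every $s$, $\Var\relu(s+z)+\Var\relu(-s+z)\ge2\nu_0$.
\end{lemma}
\begin{proof}
Write $s+z$ as the difference of its positive and negative parts and take variances. This shows that the left side equals $1-2\mu(s)\mu(-s)$. The function $\mu$ is log-concave, being a convolution of log-concave functions. So $\mu(s)\mu(-s)\le\mu(0)^2=1/(2\pi)$.
\end{proof}

Run Algorithm~\ref{alg} and output $\widehat M$. Its square loss is at most $\Ex y^2-\norm M^2+\eta^2$. We return to the notation of Lemma~\ref{lem:key}, with $w=a+bv$. Since $\norm{\tilde h}^2=\norm{\mu_X}^2+\Ex\Var(\tilde h\mid X)$, the excess loss over $h$ is at most
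\begin{align*}
2\Ex[yh]-\norm h^2-\norm M^2+\eta^2
&\le2\Ex\delta_X+2\Ex[\delta_X|M|]-\norm{M-\mu_X}^2-\Ex\Var(\tilde h\mid X)+o_\eta(1)\\
&\le2\Ex\delta_X+\Ex[\delta_X(2\mu_X+\delta_X)]-\Ex\Var(\tilde h\mid X)+o_\eta(1).
\end{align*}
The second step uses $|M|\le\mu_X+|M-\mu_X|$ and $2\delta_X|M-\mu_X|\le\delta_X^2+(M-\mu_X)^2$.

By homogeneity, $\delta_X\le b\bar e_k$ and $\delta_X(2\mu_X+\delta_X)\le b^2\chi_k$. The law of $a\cdot X$ is symmetric, so Lemma~\ref{lem:var} gives $\Ex\Var(\tilde h\mid X)\ge b^2\nu_0$. For large $k$, the excess loss is therefore at most
\[ 2b\bar e_k-b^2(\nu_0-\chi_k)+o_\eta(1)\le\frac{\bar e_k^{\,2}}{\nu_0-\chi_k}+o_\eta(1). \]
By Proposition~\ref{prop:degree}(a) and Lemma~\ref{lem:shift}, the first term on the right is $(1+o(1))\kappa_\sq^2/k^2$ as $k\to\infty$. So it is less than $\eps$ for some $k=(\kappa_\sq+o(1))/\sqrt\eps$. Choosing $\eta$ small and using \eqref{eq:tol} shows that the exponent is at most this $k$. \qed

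\end{document}
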